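# When Smooth Edge-Wise Bearing-only Control Needs a Spanning Leader-First Follower Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bearing-only formation control on directed graphs that have a leader, a first follower, and no two agents that sense each other. Each agent adds up one control term per outgoing edge, and each term may be any $C^1$ function of the measured and desired bearing of that edge. In dimension three and higher, we assume that the term lies in the plane of these two bearings. We prove that some law of this kind locally exponentially stabilizes a dense set of target formations if and only if the graph has a spanning leader-first follower (LFF) subgraph. If such a law is real analytic, the edges on which its linearization is not identically zero must form an ordered LFF graph. In particular, whenever one-way edges added among the followers of an LFF graph create a cycle, the standard law is unstable on an open set of targets, however small the weights of the new edges.

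## I. INTRODUCTION

Formation control asks a team of agents to reach a prescribed shape using local measurements. Bearings are an attractive measurement because a camera supplies them. Under mutual sensing, every infinitesimally bearing rigid formation is almost globally stabilized by a simple projection law [1]. Cameras, however, often see in one direction only, and for directed sensing rigidity no longer decides the question. Persistence [2] and its bearing counterparts [3], [4] describe when directed constraints are consistent, but they do not imply stability.

The main positive results use a cascade structure. Trinh et al. [5] proved convergence of the projection law on leader-first follower (LFF) graphs. Shi and Zelazo [6] extended this to *ordered* LFF graphs, in which a follower may sense more than two of its predecessors. They posed the control problem for general laws of the form
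$$u_i=\sum_{ij\in\mathcal E}\kappa_{ij}(g_{ij},g^*_{ij}),$$
where $g_{ij}$ and $g_{ij}^*$ are the measured and desired bearings, and they listed graph conditions for solvability as an open challenge. They also reported a convergent simulation on a graph with a backward edge, which suggests that the class might be enlarged again.

A small example shows the difficulty. Let agent 2 sense agent 1, and let agents $3\to4\to5\to3$ sense each other cyclically. Let 3 and 4 also sense 1, and let 5 also sense 2. This graph is rigid and has the same out-degrees as an LFF graph, yet the projection law is unstable at some targets (Section IV). Instabilities of particular laws on cyclic graphs are known, both for bearings [4], [7] and for distances [8]. They do not tell us whether the fault lies with the law or with the graph.

The closest work on that distinction concerns distances. Yu et al. [9] stabilize minimally persistent planar formations, cycles included, with gains computed from the whole target. Belabbas [10] shows, for one four-agent graph, that agents who know only their own desired distances cannot robustly stabilize all the corresponding formations. We borrow from [10] the idea of contradicting a sign condition that any stabilizing law must satisfy. We also use edge-indexed Jacobians, as in [8].

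This paper settles the question for graphs with a leader, a first follower and no reciprocal edges. The functions $\kappa_{ij}$ are arbitrary $C^1$ maps, subject to a coplanarity assumption that is void in the plane. Our first contribution is that some such law locally exponentially stabilizes a dense set of targets *if and only if* the graph has a spanning LFF subgraph. Thus no law in this class can handle more of these graphs than the projection law applied to a subgraph. Our second contribution is a converse to the main theorem of [6]: for an analytic solution, the edges that appear in its linearization form an ordered LFF graph. It follows that the cyclic example of [6] fails on an open set of targets.

Section II states the problem and recalls the sufficient condition. Section III proves necessity, starting from one follower with many leaders and then treating cycles. Section IV gives examples, and Section V concludes.

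*Notations.* The unit sphere of $\mathbb R^d$ is $\mathbb S^{d-1}$, and $P_g=I-gg^T$ for $g\in\mathbb S^{d-1}$. The image of a matrix $M$ is $\mathrm{IM}(M)$. For $a,b\in\mathbb R^2$, $\det(a,b)$ is the determinant with columns $a,b$. Points are in *general position* if no three are collinear. We call a real square matrix $M$ *weakly stable* if $-M$ has no eigenvalue with positive real part. This property is preserved under limits. It implies that all coefficients of $\det(zI+M)$, including $\operatorname{tr}M$ and $\det M$, are nonnegative.

## II. BEARING-ONLY FORMATION CONTROL

### A. Edge-Wise Laws on One-Way Graphs

Consider $n\ge3$ agents $\dot p_i=u_i$ in $\mathbb R^d$, $d\ge2$, with a common reference frame. An edge $ij$ of the directed graph $\mathcal G=(\mathcal V,\mathcal E)$ means that agent $i$ measures
$$g_{ij}=\frac{p_j-p_i}{d_{ij}},\qquad d_{ij}=\|p_j-p_i\|.$$

**Assumption 1.** The graph is *one-way*: if $ij\in\mathcal E$, then $ji\notin\mathcal E$. The *leader* $v_1$ has no outgoing edge. The *first follower* $v_2$ has exactly one, which points to $v_1$.

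We call the other vertices *followers*. Their edges are otherwise unrestricted.

**Definition 1** ([5], [6]). Such a graph is an *ordered LFF graph* if the followers can be numbered $v_3,\dots,v_n$ so that each has at least two outgoing edges, all pointing to lower-numbered vertices. It is an *LFF graph* if, in addition, each follower has exactly two.

A *target* is a configuration $p^*$ of distinct points, with bearings $g^*_{ij}$. An *edge-wise law* is a family of maps $\kappa_{ij}:\mathbb S^{d-1}\times\mathbb S^{d-1}\to\mathbb R^d$. It gives the closed loop
$$\dot p_i=\sum_{ij\in\mathcal E}\kappa_{ij}(g_{ij},g_{ij}^*).\tag{1}$$

**Assumption 2.** Each $\kappa_{ij}$ is $C^1$. If $d\ge3$, then also $\kappa_{ij}(g,g^*)\in\operatorname{span}\{g,g^*\}$ whenever $g\ne\pm g^*$.

Examples are the projection law $\kappa_{ij}=-P_gg^*$ of [1] and the gradient law $\kappa_{ij}=g-g^*$ studied in [7]. In general the maps may differ between edges and may be designed with full knowledge of $\mathcal G$. They need not respect rotations, and they may switch an edge off for some desired bearings.

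Translating or dilating a configuration leaves its bearings unchanged. The Jacobian of (1) therefore has a kernel of dimension at least $d+1$.

**Definition 2.** A law *stabilizes* $p^*$ if $p^*$ is an equilibrium of (1) and the other $dn-d-1$ eigenvalues of the Jacobian there have negative real part.

This is the usual spectral form of local exponential stability up to translation and scale. We study Problem 1 of [6] with this notion of convergence, and ask that one law serve a dense set of targets.

**Problem 1.** Given $\mathcal G$, find an edge-wise law that satisfies Assumption 2 and stabilizes a dense set of targets.

### B. Linearization and the Known Sufficient Condition

Define the *gain* of the edge $ij$ by
$$K_{ij}(g)=\partial_1\kappa_{ij}(g,g)\,P_g\in\mathbb R^{d\times d},$$
where $\partial_1$ is the differential in the first argument. The gain is continuous and satisfies $K_{ij}(g)g=0$. From now on configurations are targets, and we drop the stars. The Jacobian of (1) at the target $p$ is $-L(p)$, where
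$$(L(p)x)_i=\sum_{ij\in\mathcal E}\frac{1}{d_{ij}}K_{ij}(g_{ij})(x_i-x_j).\tag{2}$$
The projection and gradient laws, multiplied by weights $w_{ij}$, both have $K_{ij}(g)=w_{ij}P_g$.

The next statement is the local part of the results of [5], [6].

**Proposition 1.** *On an ordered LFF graph, the projection and gradient laws with any positive weights stabilize every target in general position.*

*Proof.* The matrix $L(p)$ is block triangular. The leader's diagonal block is zero, and the first follower's is a positive multiple of $P_{g_{21}}$. Every other diagonal block is a positive combination of at least two matrices $P_g$ with nonparallel $g$, and so is positive definite. ∎

## III. NECESSITY OF THE LFF STRUCTURE

Assumptions 1 and 2 hold throughout this section. The proof rests on two properties of the gains.

- **(S)** $L(p)$ is weakly stable for every target $p$.
- **(R)** For each follower $i$, the equality $\sum_{ij\in\mathcal E}\mathrm{IM}(K_{ij}(g_j))=\mathbb R^d$ holds for a dense set of tuples $(g_j)_{ij\in\mathcal E}$ of unit vectors.

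**Lemma 1.** *Every solution of Problem 1 satisfies (S) and (R), and has $K_{21}\not\equiv0$.*

*Proof.* Property (S) holds on a dense set of targets and extends by continuity. At a stabilized target, $L(p)$ has rank $dn-d-1$. The leader's block row is zero, and the first follower's has rank at most $d-1$. Hence the latter has rank exactly $d-1$, and each follower's block row has rank $d$. This gives (R), because the map from targets to the bearings of one agent is continuous and onto. ∎

For $X\subseteq\mathcal V$, let $L_X$ be the matrix (2) of the subgraph induced on $X$.

**Lemma 2.** *Under (S), $L_X(q)$ is weakly stable for every $X$ and every configuration $q$ of $X$ with distinct points.*

*Proof.* Put $p_i=tq_i$ for $i\in X$, and fix the other agents at distinct nonzero points. As $t\downarrow0$, the edges not contained in $X$ have lengths bounded away from zero. The gains are bounded, so $tL(p)\to L_X(q)\oplus0$. ∎

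In Sections III-A and III-B we take $d=2$. The $K_{ij}$ are any continuous matrix functions that satisfy $K_{ij}(g)g=0$, (S) and (R). We first determine how the gains of one follower are related, and then use this to exclude cycles.

### A. One Follower and Many Leaders

The boundary of the zero set of a continuous function is nowhere dense. We can therefore choose a direction near which each of the finitely many functions $g\mapsto K_e(\pm g)$ and $g\mapsto\operatorname{tr}K_e(\pm g)$ is either identically zero or nowhere zero. Take this direction as the horizontal axis.

If $e=ij$ and $p_j-p_i=\delta(1,\sigma)^T$, we call $\sigma$ the *slope* of $e$, and the sign of $\delta$ its *sign*. Since $K_e$ annihilates $(1,\sigma)^T$, we can write
$$K_e=k_e(\sigma)\,\nu(\sigma)^T,\qquad \nu(\sigma)=(-\sigma,1)^T .$$
The continuous vector function $k_e$ also depends on the sign of $e$, which we suppress. Note that
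$$\det(\nu(\sigma),\nu(\tau))=\tau-\sigma .$$

Lemma 2 with $X=\{i,j\}$ gives $\nu(\sigma)^Tk_e(\sigma)=\operatorname{tr}K_e\ge0$. So on a small enough interval $\mathcal I=(-\varepsilon,\varepsilon)$ of slopes, every edge, with either sign, is of one of three types:

- *inactive*: $k_e\equiv0$;
- *transversal*: $\nu(\tau)^Tk_e(\sigma)>0$ for all $\sigma,\tau\in\mathcal I$;
- *radial*: $k_e(\sigma)=c(\sigma)(1,\sigma)^T$, with $c$ nowhere zero.

Transversal and radial edges are called *active*. We shrink $\mathcal I$ so that the direction of each active $k_e$ varies by less than $\pi/2$. An edge is *permanent* if it is active with both signs.

**Lemma 3.** *Let $i$ be a follower.*

*i) At least two edges leaving $i$ are permanent.*

*ii) Fix signs for the edges leaving $i$. For distinct active edges $e,f$ leaving $i$, the vectors $k_e(\sigma)$ and $k_f(\sigma)$ are parallel, and*
$$(\tau-\sigma)\det(k_e(\sigma),k_f(\tau))>0\quad\text{for all }\sigma\ne\tau\text{ in }\mathcal I.\tag{3}$$
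*Moreover, for each active edge $e$ leaving $i$, the line spanned by $k_e(\sigma)$ is an injective function of $\sigma$.*

*Proof.* By (R), at least two edges leaving $i$ are active for every choice of signs. If at most one were permanent, we could give each of the others a sign that makes it inactive. This proves i).

Let $e=ij$ and $f=il$ have slopes $\sigma\neq\tau$, and take $X=\{i,j,l\}$. The graph is one-way, so no edge inside $X$ enters $i$. Hence $L_X$ is block triangular with the diagonal block $K_e/d_e+K_f/d_f$. By Lemma 2 this block has a nonnegative determinant, which is (3) with $\geq$ in place of $>$.

Letting $\tau\to\sigma$ from both sides gives $\det(k_e(\sigma),k_f(\sigma))=0$. So all active gains at $i$ have the form
$$k_e(\sigma)=c_e(\sigma)\,(\cos\theta(\sigma),\sin\theta(\sigma))^T,$$
with one continuous function $\theta$ and with each $c_e$ of constant sign. The weak form of (3) shows that $\theta$ is monotone. If $\theta$ were constant on a subinterval, (R) would fail for all tuples with the given signs and with slopes in that subinterval. Thus $\theta$ is strictly monotone, which proves ii). ∎

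### B. Directed Cycles

A left-to-right *order* of $\mathcal V$ fixes the signs of all edges, and hence determines which edges are active. A configuration of $X\subseteq\mathcal V$ is *flat* for this order if the abscissas increase along the order and every line through two of its points has slope in $\mathcal I$. Any configuration with increasing abscissas becomes flat when its heights are scaled down. This scaling does not change which points are collinear.

Our aim is to show that no order has a directed cycle of active edges.

Fix a flat configuration of $X$. For an active edge $e=ij$ inside $X$, with slope $\sigma_e$, write $\nu_e=\nu(\sigma_e)$, $k_e=k_e(\sigma_e)$ and $\alpha_e=\nu_e^Tk_e$. Define $r_e$ by $r_e^Tx=\nu_e^T(x_i-x_j)$. Let $b_e$ be the vector with $k_e$ in block $i$ and zeros elsewhere. Then $L_X=\sum_eb_er_e^T/d_e$. For a set $H$ of active edges inside $X$, put
$$D(H)=\det\,[r_e^Tb_f]_{e,f\in H}.$$
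The matrix $M=[r_e^Tb_f/d_f]$ has the same nonzero eigenvalues as $L_X$. By Lemma 2,
$$\sum_{|H|=q}\frac{D(H)}{\prod_{e\in H}d_e}\ge0\qquad\text{for every }q.\tag{4}$$
In particular, $D\ge0$ on the set of all active edges inside $X$.

The entry $r_e^Tb_f$ vanishes unless the tail of $f$ is an endpoint of $e$. Suppose that $H$ is acyclic with out-degrees at most two. Grouping edges by their tails then gives a block triangular matrix, so
$$D(H)=\prod_{\{e\}}\alpha_e\ \prod_{\{e,f\}}(\sigma_f-\sigma_e)\det(k_e,k_f).\tag{5}$$
The products run over the vertices with one outgoing edge $e$ and with two outgoing edges $e,f$ in $H$, respectively.

If instead the active edges inside $X$ form a single cycle, numbered $1,\dots,m$ in cyclic order, then
$$\det(zI+M)=\prod_{j=1}^m\Big(z+\frac{\alpha_j}{d_j}\Big)-\prod_{j=1}^m\frac{\beta_j}{d_j},\qquad \beta_j=\nu_{j-1}^Tk_j.\tag{6}$$

Call a directed cycle *minimal* if it is active for some order and no order has a shorter active cycle. Its length is at least three, and all its vertices are followers.

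**Lemma 4.** *Let a minimal cycle be active for some order. Then it has no active chord, and every active edge leaving one of its vertices is transversal.*

*Proof.* An active chord would give a shorter active cycle. So (6) applies to a flat configuration of the cycle, which we take in general position. A transversal edge has $\alpha_j,\beta_j>0$. A radial edge has $\alpha_j=0$ and $\beta_j=c(\sigma_j)(\sigma_j-\sigma_{j-1})\ne0$.

Suppose that exactly one edge of the cycle is radial. Then $\det M=-\prod_j\beta_j/d_j$ changes sign when the configuration is reflected in the horizontal axis. This contradicts (4).

Suppose that at least two are radial. Then (6) has a nonzero constant term and no linear term, so the reciprocals of its roots sum to zero. No root has positive real part, so all roots are purely imaginary. Their sum is $-\sum_j\alpha_j/d_j$, so every $\alpha_j$ is zero. The roots are then the $m$-th roots of a nonzero number, and these cannot all be purely imaginary when $m\ge3$.

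Hence the edges of the cycle are transversal. By Lemma 3 ii), so is every active edge that shares a tail with one of them. ∎

We now add one vertex to the cycle. Let $c_1\to c_2\to\dots\to c_m\to c_1$ be a minimal cycle, and let $c_1a$ be an edge to a vertex $a$ off the cycle. Put
$$X=\{c_1,\dots,c_m,a\},\qquad Y=X\setminus\{c_1\}.$$
Consider any order in which the cycle and $c_1a$ are active and $c_1$ is the leftmost vertex of $X$. Let $F$ be the set of active edges inside $Y$. The only other active edges inside $X$ are $c_mc_1$, $c_1c_2$ and $c_1a$.

In the rest of this subsection, $p_j$ and $x_j$ refer to the vertex $c_j$. On $\sigma,\nu,k,\alpha$, the subscripts $j$, $ja$ and $aj$ refer to the edges $c_jc_{j+1}$, $c_ja$ and $ac_j$. Indices are taken modulo $m$.

Fix a flat configuration of $Y$ with $D(F)\ne0$. By (4), $D(F)>0$. For each value of $k_m$ there is a unique vector
$$x\in b_{c_mc_1}+\operatorname{span}\{b_f:f\in F\}\quad\text{with}\quad r_f^Tx=0\ \text{ for all }f\in F.$$
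We call it the *response*. Explicitly, $x_i-x_j$ is parallel to $p_i-p_j$ on each edge of $F$. At each vertex of $Y$ other than $c_m$, the block of $x$ lies in the span of the vectors $k_f$ of the edges of $F$ leaving that vertex. At $c_m$, this holds for $x_m-k_m$.

**Lemma 5.** *In this setting the following hold.*

*i) Extend the configuration to a flat one of $X$ with $\sigma_1\ne\sigma_{1a}$. Define $x_1$ by $\nu_1^T(x_1-x_2)=\nu_{1a}^T(x_1-x_a)=0$. Then*
$$\nu_m^T(x_m-x_1)\ge0.\tag{7}$$

*ii) For any $\sigma\in\mathcal I$, evaluate $k_m$, $\alpha_1$ and $\alpha_{1a}$ at the slope $\sigma$. Then*
$$\alpha_{1}\,\nu(\sigma)^T(x_m-x_2)+\alpha_{1a}\,\nu(\sigma)^T(x_m-x_a)\ge0.\tag{8}$$

*Proof.* i) Let $E$ be the set of all active edges inside $X$. By (3), $k_1$ and $k_{1a}$ span $\mathbb R^2$. Column operations in $D(E)$ therefore let us replace $b_{c_mc_1}$ by the response extended with the block $x_1$. The new column vanishes outside the row of $c_mc_1$, and the complementary minor is block triangular. Thus
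$$D(E)=D(F)\,(\sigma_1-\sigma_{1a})\det(k_{1a},k_1)\ \nu_m^T(x_m-x_1).\tag{9}$$
Now (3) and (4) give (7).

ii) Put $p_1=-R(1,\sigma)^T$ and let $R\to\infty$. The three edges at $c_1$ have slopes tending to $\sigma$ and lengths asymptotic to $R\sqrt{1+\sigma^2}$. Multiply (4), with $q=|F|+2$, by $R^2$. The terms that omit an edge of $F$ tend to zero. So does the term that omits $c_mc_1$, because $k_1$ and $k_{1a}$ become parallel.

In the term that omits $c_1c_2$, replace $b_{c_mc_1}$ by the response. With $\nu=\nu(\sigma)$, its determinant tends to
$$D(F)\det\begin{pmatrix}\nu^Tx_m&-\alpha_{1a}\\-\nu^Tx_a&\alpha_{1a}\end{pmatrix}=D(F)\,\alpha_{1a}\,\nu^T(x_m-x_a).$$
In the same way, the term that omits $c_1a$ gives $D(F)\,\alpha_1\,\nu^T(x_m-x_2)$. The two terms carry the same positive factor in the limit, which proves (8). ∎

Inequalities (7) and (8) limit how strongly a displacement of $c_m$ can be amplified on its way around the cycle. We now show that some target always violates one of them.

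**Proposition 2.** *No order has an active directed cycle.*

*Proof.* Suppose otherwise. Take a minimal cycle and an order for which it is active, and let $c_1$ be its leftmost vertex. By Lemma 3 there is a permanent edge $c_1a$ with $a\ne c_2$. By Lemma 4, $a$ is off the cycle.

Since $c_1a$ is permanent, we may move $a$ anywhere in the order. Place it next to $c_2$: on the side facing $c_3$ if $c_2a\in\mathcal E$, and on the other side otherwise. We are now in the setting of Lemma 5. Define
$$T=\{j:c_ja\text{ is active}\},\qquad U=\{l:ac_l\text{ is active}\},$$
so that $1\in T$. For $j\in T$ and $l\in U$, the cycle $a\to c_l\to\dots\to c_j\to a$ is active and so has length at least $m$. This forces
$$l-j\equiv1\text{ or }2\pmod m .$$
Hence $U\subseteq\{2,3\}$. If $2\in U$ then $T\subseteq\{m,1\}$, and if $3\in U$ then $T\subseteq\{1,2\}$. The five cases below are therefore exhaustive.

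Put $s_j=p_j-p_a$ for $j\in T$, and $s_j=k_j$ for $j\notin T$. In general position, $\nu_j^Ts_j$ and $\nu_{j-1}^Ts_j$ are nonzero. For $j\notin T$ they are always positive, by Lemma 4.

*Case 1: $m\in T$.* Here $U=\emptyset$ or $U=\{2\}$. We first choose a flat configuration of $Y$ in general position with $D(F)\ne0$. If $U=\emptyset$, any one will do, by (3) and (5).

If $U=\{2\}$, then $F$ is the cycle $a\to c_2\to\dots\to c_m\to a$. By Lemma 3, choose $\tau\ne0$ with $\det(k_{a2}(\tau),k_2(0))\ne0$. Put $c_2,\dots,c_m$ on the horizontal axis, and let $p_a$ approach $p_2$ along the slope $\tau$. By (6) at $z=0$, $D(F)$ tends to a positive multiple of
$$(\nu(\tau)^Tk_{a2})(\nu(0)^Tk_2)-(\nu(0)^Tk_{a2})(\nu(\tau)^Tk_2)=-\tau\det(k_{a2},k_2)\ne0.$$
A small perturbation gives a configuration in general position with $D(F)\ne0$ and $\det(k_{a2},k_2)\neq0$.

In both situations, the response is linear in $k_m$ and vanishes when $k_m$ is parallel to $k_{ma}$. So
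$$x=\det(k_{ma},k_m(\sigma))\,\bar x$$
for a vector $\bar x$ independent of $\sigma$. Since $x_m-k_m$ is parallel to $k_{ma}$, we have $\bar x_m\ne0$.

By (3), the scalar factor changes sign at $\sigma=\sigma_{ma}$. The left side of (8), with $\bar x$ in place of $x$, must therefore vanish at that slope. Since $\nu_{ma}^T(\bar x_m-\bar x_a)=0$ and $\alpha_1>0$, we obtain
$$\nu_{ma}^T(\bar x_a-\bar x_2)=0.\tag{10}$$

For $2\le j<m$, the block $\bar x_j$ is parallel to $s_j$. This is immediate if $j\notin T$. If $j\in T$, it holds because then $U=\emptyset$ and $\bar x_a=0$.

If $U=\emptyset$, then (10) and $\nu_{ma}^Ts_2\ne0$ give $\bar x_2=0$. If $U=\{2\}$, then $\bar x_a-\bar x_2$ is orthogonal to both $\nu_{ma}$ and $\nu_{a2}$, and so is zero. The vector $\bar x_a=\bar x_2$ is then parallel to both $k_{a2}$ and $k_2$, so again $\bar x_2=0$.

The equations $\nu_j^T(\bar x_j-\bar x_{j+1})=0$ now give $\bar x_j=0$ for $2\le j<m$. Also $\bar x_a=0$. Hence $\bar x_m$ is orthogonal to both $\nu_{m-1}$ and $\nu_{ma}$, which contradicts $\bar x_m\ne0$.

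*Case 2: $m\notin T$ and $U=\emptyset$.* Suppose that $p_a$ lies on none of the lines $p_jp_{j+1}$. Then $D(F)>0$ by (5), and we have $x_a=0$ and $x_m=s_m$. Each $x_j$, including $x_1$, is a multiple of $s_j$. Solving $\nu_j^Tx_j=\nu_j^Tx_{j+1}$ backwards from $j=m-1$ turns (7) into
$$\prod_{j=1}^m\frac{\nu_j^Ts_{j+1}}{\nu_j^Ts_j}\le1.\tag{11}$$

Let $i=\max T$, so that $i+1\notin T$. Choose a flat configuration in which the cycle is in general position and $p_a$ lies on the line $p_ip_{i+1}$, but on no other line $p_jp_{j+1}$. Move $p_a$ across this line. The denominator $\nu_i^Ts_i$ passes through zero and changes sign, while all other denominators and all numerators stay away from zero. On one side the product tends to $+\infty$, which contradicts (11).

In the remaining cases $T\subseteq\{1,2\}$. Thus $x_m=k_m$, and
$$x_j=\frac{\nu_j^Tx_{j+1}}{\alpha_j}\,k_j\qquad(j<m,\ j\notin T).$$
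It follows that $x_3$ is a positive multiple of $k_3$ and does not depend on $p_2$ or $p_a$. If $2\notin T$, then $x_2$ is a positive multiple of $k_2$ and does not depend on $p_a$. Also, $a$ is a follower, because it senses a follower.

*Case 3: $T=\{1\}$ and $U=\{2\}$.* Write $p_a=p_2+\delta(1,\tau)^T$ with $\tau\neq\sigma_1$, and suppose first that $\alpha_{a2}\ne0$. The vector $x$ preserves the directions of all three sides of the triangle $c_1,a,c_2$. So for some $\lambda$,
$$x_a=x_2+\lambda(p_a-p_2),\qquad x_1=x_2+\lambda(p_1-p_2).$$
Since $x_a$ is parallel to $k_{a2}$, we have $\lambda=\det(k_{a2},x_2)/(\delta\alpha_{a2})$. By (5) and (9), $D(E)$ is the product of the positive number $(\sigma_1-\sigma_{1a})\det(k_{1a},k_1)\prod_{j=2}^{m-1}\alpha_j$ with
$$\alpha_{a2}\,\nu_m^T(x_m-x_2)-\frac1\delta\det(k_{a2},x_2)\,\nu_m^T(p_1-p_2).\tag{12}$$
Both $D(E)$ and (12) are linear in the vector $k_{a2}$, so this identity also holds when $\alpha_{a2}=0$. By (4), the expression (12) is nonnegative.

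Put $c_2,\dots,c_m$ on the horizontal axis. By Lemma 3, choose $\tau\ne0$ with $\det(k_{a2}(\tau),k_2(0))\ne0$. The factor $\nu_m^T(p_1-p_2)=\nu_m^T(p_m-p_2)$ is a fixed nonzero multiple of $\sigma_m$. It takes either sign as $c_1$ is placed slightly above or below the axis. The order fixes the sign of $\delta$, so we can choose the height of $c_1$ to make the subtracted term in (12) positive. Since $a$ is next to $c_2$ in the order, we may let $\delta\to0$. Then (12) tends to $-\infty$, a contradiction.

*Case 4: $T=\{1\}$ and $U=\{3\}$.* Replacing $c_2$ by $a$ gives another active minimal cycle. So $ac_3$ is transversal, and $D(F)>0$ by (5).

Put $c_1,c_2,a$ on a line $\Lambda$ that contains neither $p_3$ nor $p_m$. Moving $p_2$ along $\Lambda$ changes $\sigma_2$ but not $x_3$. By Lemma 3, we can arrange that $k_2$ is not parallel to $x_3$. Then $x_2-x_3$ is a nonzero multiple of $p_2-p_3$, while $x_a-x_3$ is a multiple of $p_a-p_3$. Hence $x_a\ne x_2$.

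Sliding $p_a$ and $p_2$ along their lines to $p_3$ changes neither $x_a$ nor $x_2$. Such a slide lets us rotate $\Lambda$ slightly about $p_1$, so we may assume that $\nu_1^T(x_a-x_2)\ne0$. Now slide $p_a$ alone, off $\Lambda$. The definition of $x_1$ gives
$$\nu_m^Tx_1=\nu_m^Tx_2+\frac{\sigma_1-\sigma_m}{\sigma_1-\sigma_{1a}}\,\nu_{1a}^T(x_a-x_2).$$
Here $\sigma_m\ne\sigma_1$, and $\sigma_{1a}$ can approach $\sigma_1$ from either side. On one side $\nu_m^Tx_1\to+\infty$, which contradicts (7).

*Case 5: either $T=\{1,2\}$ and $U=\{3\}$, or $T=\{1\}$ and $U=\{2,3\}$.* Name the two vertices $a,c_2$ as $w,f$ so that the active edge between them is $wf$. Both have an active edge to $c_3$. Each lies on an active minimal cycle through $c_3,\dots,c_m,c_1$. By our placement of $a$, the vertex $f$ lies between $w$ and $c_3$ in the order.

We use (8) with $\sigma=0$. By Lemma 3, fix a flat configuration of $Y\setminus\{w\}$ in which the vector $k_{fc_3}$ is not parallel to $x_3$. Whenever $w,f,c_3$ are not collinear, (5) gives $D(F)>0$. As in Case 3,
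$$x_f=x_3+\lambda(p_f-p_3),\qquad x_w=x_3+\lambda(p_w-p_3).$$
The number $\lambda$ is determined by the condition that $x_f$ is parallel to $k_{fc_3}$. It is therefore nonzero and independent of $p_w$.

Put $p_w=p_3+\rho(1,\tau)^T$, where $|\rho|$ is large and $w$ stays on its side of $c_3$. Keep $c_1$ leftmost. This may change the order, but the edges $c_1w$, $wf$ and $wc_3$ keep their signs. Both minimal cycles thus remain active, and by Lemma 4 they have no active chords. So $F$ is unchanged and Lemma 5 still applies.

The only quantity in (8) that depends on $p_w$ is
$$\nu(0)^Tx_w=\nu(0)^Tx_3+\lambda\rho\tau,$$
and its coefficient is negative. Choose $\tau\in\mathcal I$, different from the slope of $fc_3$, with $\lambda\rho\tau>0$. Letting $|\rho|\to\infty$ contradicts (8). ∎

### C. Higher Dimensions

For $d\ge3$, Assumption 2 makes every plane invariant. A solution of Problem 1 need not stabilize any coplanar target, however, so we must show that (R) survives in some plane.

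**Lemma 6.** *Let $d\ge3$, and let (S) and (R) hold. There is a two-dimensional subspace $\Pi$ such that the restrictions $K_{ij}(g)|_\Pi$, for unit $g\in\Pi$, map $\Pi$ to itself and satisfy (S) and (R) in $\Pi$. It can be chosen so that every gain that is nonzero on a dense subset of $\mathbb S^{d-1}$ has a restriction that is nonzero for a dense set of unit $g\in\Pi$.*

*Proof.* Differentiating along great circles gives $K_{ij}(g)\xi\in\operatorname{span}\{g,\xi\}$ for all $\xi$. So $K_{ij}(g)$ preserves every plane $\Pi$ containing $g$. For targets in $\Pi$, the space $\Pi^n$ is invariant under $L(p)$. Hence (S) holds in every plane.

Every nonzero vector is an eigenvector of the map that $K_{ij}(g)$ induces on $\mathbb R^d/\operatorname{span}\{g\}$, so that map is scalar. Fix a follower $i$. Using $K_{ij}(g)g=0$, we obtain continuous vector functions $y_j$ with
$$K_{ij}(g)=(y_j(g)^Tg)\,I-g\,y_j(g)^T,\qquad y_j(g)^TK_{ij}(g)=0.\tag{13}$$

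Consider the manifold of pairs $(\Pi,(g_j)_{ij\in\mathcal E})$ with unit vectors $g_j\in\Pi$. The pairs with $\sum_jK_{ij}(g_j)\Pi=\Pi$ form an open subset. We claim that it is dense.

Suppose that it misses a nonempty open set. Choose a point of that set at which the $g_j$ are pairwise nonparallel and no $g_j$ lies on the boundary of the zero set of $y_j$. Let $J=\{j:y_j(g_j)\ne0\}$. For $j\notin J$ the gain vanishes near $g_j$, so (R) gives $|J|\ge2$.

Take distinct $j,l\in J$, and unit vectors $g$ near $g_j$ and $h$ near $g_l$. They span a plane near $\Pi$, so $K_{ij}(g)h$ and $K_{il}(h)g$ are linearly dependent. By (13),
$$(y_j(g)^Tg)\,(y_l(h)^Th)=(y_j(g)^Th)\,(y_l(h)^Tg).$$
The right side is nonzero on a dense open set of such pairs. We can therefore choose small spherical caps $O_j$ near the $g_j$ on which all four factors are nonzero, for all distinct $j,l\in J$. Rescale the $y_j$ so that $y_j(g)^Tg=1$ on $O_j$. Then
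$$y_j(g)^Th=\frac1{y_l(h)^Tg},\qquad g\in O_j,\ h\in O_l.\tag{14}$$

Let $h_1,h_2\in O_l$, and let $h_3=\mu(h_1+h_2)$ be their spherical midpoint. The left side of (14) is linear in $h$, so
$$\frac1{y_l(h_3)^Tg}=\frac\mu{y_l(h_1)^Tg}+\frac\mu{y_l(h_2)^Tg}.$$
By homogeneity this holds on an open cone, and hence as an identity of rational functions of $g$. The left side has poles on only one hyperplane, so $y_l(h_1)$ and $y_l(h_2)$ are parallel. Thus $y_l(h)=\eta/(\eta^Th)$ on $O_l$ for a fixed $\eta\ne0$. By (14), every $y_j$ with $j\in J$ is parallel to $\eta$ on $O_j$. By (13), the images of all gains at $i$ then lie in $\eta^\perp$ for an open set of tuples. This contradicts (R) and proves the claim.

By the Baire category theorem, a dense open subset of a bundle of manifolds is dense in the fibres over a residual set of base points. So (R) holds at $i$ for a residual set of planes. Similarly, if $K_e$ is nonzero on a dense set, then the pairs $(\Pi,g)$ with $K_e(g)|_\Pi\ne0$ form a dense open set. This gives another residual set of planes. Any plane in the intersection of these finitely many residual sets has the required properties. ∎

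### D. Characterization of the Solvable Graphs

**Proposition 3.** *Let $d\ge2$, and let (S) and (R) hold. There is an acyclic set of edges that contains at least two outgoing edges of each follower, and contains every edge whose gain is nonzero on a dense set.*

*Proof.* By Lemma 6 we may assume that $d=2$. Take the permanent edges. They are active for every order, so they form an acyclic set by Proposition 2. Lemma 3 supplies two for each follower. An edge whose gain is nonzero on a dense set cannot be inactive with either sign. ∎

We can now state the main result.

**Theorem 1.** *Let $d\ge2$, and let $\mathcal G$ satisfy Assumption 1.*

*i) There is an edge-wise law that satisfies Assumption 2 and stabilizes a dense set of targets if and only if $\mathcal G$ has a spanning LFF subgraph.*

*ii) Suppose that each gain of such a law is either identically zero or nonzero on a dense set, as is the case when the $\kappa_{ij}$ are real analytic. Then the edges whose gains are not identically zero form a spanning ordered LFF graph.*

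*Proof.* If $\mathcal G$ has a spanning LFF subgraph, use the projection law on that subgraph and set $\kappa_{ij}=0$ on the other edges. By Proposition 1, this law stabilizes every target in general position.

Conversely, a solution of Problem 1 satisfies (S) and (R) by Lemma 1. Take the edge set of Proposition 3 and add $v_2v_1$. It remains acyclic. Neither $v_1$ nor $v_2$ senses a follower, so we can number the followers to make all these edges point to lower numbers. The result is a spanning ordered LFF graph. Keeping two edges per follower proves i).

Under the hypothesis of ii), every edge whose gain is not identically zero belongs to this ordered LFF graph. No other edge does, because permanent edges have nonzero gains and $K_{21}\not\equiv0$. ∎

The condition in i) can be tested in linear time. Start from $\{v_1,v_2\}$, and repeatedly add any vertex with two edges into the current set. The condition holds exactly when all vertices are added.

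For the standard laws, failure takes the form of exponential instability.

**Corollary 1.** *Let $d\geq2$, let $\mathcal G$ satisfy Assumption 1, and suppose that each follower has at least two outgoing edges. Apply the projection law or the gradient law with any fixed positive weights. If $\mathcal G$ is an ordered LFF graph, every target in general position is stabilized. Otherwise, there is a nonempty open set of targets at which the Jacobian has an eigenvalue with positive real part.*

*Proof.* The first claim is Proposition 1. In the second case $\mathcal G$ has a directed cycle. The gains $w_{ij}P_g$ vanish nowhere and satisfy (R). By Proposition 3, (S) fails at some target, and hence at all nearby targets. ∎

**Remark 1.** The edge-wise form is needed in Theorem 1 ii). Suppose that every agent other than the leader senses the leader, and that every follower has a directed path to $v_2$. For $i\ge2$, consider
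$$u_i=-P_{g_{i1}}g^*_{i1}+g^*_{i1}g_{i1}^{*T}\sum_{ij\in\mathcal E,\ j\ne1}P_{g^*_{ij}}g_{ij}.$$
This law is not edge-wise, since each term of the sum uses two desired bearings. In the linearization with $x_1=0$, the components $P_{g_{i1}^*}x_i$ decay independently. On the remaining subspace $x_i=\lambda_i(p_i^*-p_1^*)$, we have
$$\dot\lambda_i=\sum_{ij\in\mathcal E,\ j\ne1}\frac{g_{i1}^{*T}P_{g^*_{ij}}g^*_{i1}}{d^*_{ij}}\,(\lambda_j-\lambda_i).$$
In general position this is a consensus system with positive weights, rooted at $v_2$. The target is therefore stabilized even if the graph has cycles. These graphs still have spanning LFF subgraphs. We do not know whether Theorem 1 i) extends to laws that mix an agent's edges in this way.

## IV. EXAMPLES

### A. Graphs That Admit No Solution

The five-agent graph of the Introduction has edges $21,31,41,52,34,45,53$. No follower senses both $v_1$ and $v_2$, so it has no spanning LFF subgraph. By Theorem 1, Problem 1 has no solution on it in any dimension.

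For the weighted projection law, an unstable target can be checked by hand. Take
$$p_1=(3,2),\quad p_2=(2,3),\quad p_3=(0,1),\quad p_4=(1,0),\quad p_5=(0,0).$$
Put $s_3=p_3-p_1$, $s_4=p_4-p_1$ and $s_5=p_5-p_2$, and let $\nu_{ij}$ be any normal to the edge $ij$. The follower block of $L$ equals $\operatorname{diag}(L_{ii})(I-A)$, where each $L_{ii}$ is positive definite. The nonzero blocks of $A$ are $s_i\nu_{ij}^T/(\nu_{ij}^Ts_i)$ for $ij=34,45,53$. Hence
$$\det(I-A)=1-\prod_{ij=34,45,53}\frac{\nu_{ij}^Ts_j}{\nu_{ij}^Ts_i}=1-1\cdot\frac32\cdot\frac32<0.$$
The Jacobian therefore has a positive real eigenvalue for all positive weights.

Redundancy among the followers does not help. Let them form any tournament, and let each also sense exactly one of $v_1,v_2$. This graph has on the order of $n^2$ edges, and Problem 1 still has no solution on it.

### B. LFF Graphs with Backward Edges

The graph simulated in [6, Sec. IV-C] is an ordered LFF graph with one backward edge, which closes the cycle $5\to8\to6\to5$. By Corollary 1, the projection law is unstable on an open set of targets for this graph. This remains true for any positive weight on the backward edge. The convergence observed in [6] is thus a property of the chosen target and does not hold for the graph in general.

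The same reasoning applies to the "bad" and "good" graphs in [6, Fig. 1]. As drawn, both contain the cycle $4\to6\to5\to4$, so both have open sets of unstable targets. Both also contain a spanning LFF subgraph, in the vertex order $1,2,3,6,4,5$. Problem 1 is therefore solvable on both, but every analytic solution has zero gain on some edge of each cycle.

## V. CONCLUSION

On one-way graphs with a leader and a first follower, a $C^1$ edge-wise bearing-only law can exponentially stabilize a dense set of targets exactly when the graph has a spanning LFF subgraph. This holds for all such laws in the plane, and for coplanar ones in higher dimensions. For analytic laws, the edges that act at first order must form an ordered LFF graph. To go beyond this structure while keeping a leader and a first follower, a designer must give up one of the hypotheses, for instance by using reciprocal sensing, memory, or gains computed from the whole target. The corresponding characterizations for graphs with reciprocal edges, for non-coplanar laws, and for laws that mix an agent's edges are left to future work.
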